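# The boundary term of persistence barcodes in stationary media, with applications to windows of porous structures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Topology, Persistent Homology, Persistence Rank Function, Boundary Effects, Porous Classification

**Abstract.** The barcode of a porous material is computed from a finite window, so it depends on the window as well as on the material. Known limit theorems give the part of the persistence rank function (PRF) that is proportional to the volume. This paper determines the next term. Consider a stationary random filtered complex in $\mathbb R^d$, $d\ge2$, whose cells have bounded diameter and finite intensity. We prove that its expected PRF on the dilate $LW$ of any bounded Lipschitz domain is a volume term, plus the integral over the boundary of a function of the normal, plus $o(L^{d-1})$. The function does not depend on $W$ and is a difference of two support functions. No mixing, ergodicity or subcriticality is assumed, and the remainder cannot be improved in this generality. For a randomly translated periodic complex, both terms are computed from one unit cell by means of Newton polytopes. For a fixed periodic complex, the PRF of a large lattice-aligned box is exactly a polynomial in its integer side lengths. The results give boundary corrections for Haar feature vectors.

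## 1. Introduction

Persistent homology [2] summarizes a filtered complex by a barcode. Its persistence rank function (PRF) counts the homology classes that are present at scale $s$ and survive to scale $t$ [3]. Dong, Hu, Zhou and Lin [1] expand the PRF in a Haar basis and use the coefficients to classify porous structures. Their training samples are cubes cut at random positions from triply periodic surfaces.

Such a feature vector describes a piece of a material. Cutting out the piece opens loops and separates components, which affects bars of every length. To compare pieces of different sizes and shapes, one has to know which part of the vector is due to the cut.

The leading part is understood: the expected PRF divided by the volume converges [5]. For a window of size $L$ in $\mathbb R^d$, the cut can contribute a term of order $L^{d-1}$. The fluctuations for a Poisson sample have order at most $L^{d/2}$, so in three dimensions the cut can outweigh the noise. For the Euler characteristic, the boundary term follows from inclusion–exclusion. Betti numbers do not satisfy inclusion–exclusion, and a cut can destroy cycles that reach arbitrarily far into the window. It is therefore not evident that a boundary term exists, or that it is local.

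**Contribution:** For stationary filtered complexes with cells of bounded diameter and finite intensity, and for every bounded Lipschitz domain $W\subset\mathbb R^d$, $d\ge2$, we prove that

$$\mathbb E\,r_{LW}(s,t)=L^d|W|\,r_\infty(s,t)+L^{d-1}\int_{\partial W}\sigma(s,t;\nu)\,d\mathcal A+o(L^{d-1}).$$

Here $\nu$ is the outer unit normal and $\mathcal A$ is $(d-1)$-dimensional measure. The law holds in every homological degree, over every field, and also at percolation thresholds (Theorem 4.2). It comes from a general theorem on supermodular set functions (Theorem 4.1). For periodic complexes we identify $r_\infty$ and $\sigma$, and we prove an exact formula for large boxes (Theorem 4.3).

## 2. Related Work

In this section, limit theorems and results on periodic complexes are reviewed first. The sources of the methods are then given.

**Limit theorems:** Yogeshwaran, Subag and Adler [4] proved a law of large numbers for Betti numbers of stationary point processes. The closest earlier result is that of Hiraoka, Shirai and Trinh [5], who obtained the volume term of the PRF in cubes and a central limit theorem for Poisson processes. Spitz and Wienhard [6] extended the volume term to convex averaging sequences, and Krebs and Polonik [7] developed the normal approximation. These central limit theorems are centered at the expectation in the finite window. Boundary terms are classical for additive functionals such as the Euler characteristic [8]. We know of no earlier proof that they exist for Betti numbers of general stationary complexes. Simulations often avoid the issue by working on a torus [9].

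**Periodic complexes:** Onus and Robins [10] ask how to approximate the persistence diagram of a large finite domain from a unit cell. They name the failure of inclusion–exclusion as the obstruction to a simple normalization. Edelsbrunner and Heiss [11] construct periodic barcodes in degree zero. Theorem 4.3 answers the question of [10] in all degrees: to surface order for randomly placed Lipschitz windows, and with an exact polynomial law for large lattice-aligned boxes.

**Methods:** Lemma 1 adapts the standard construction of mean entropy from strong subadditivity (see [12]). Casini [13] connected strong subadditivity with area terms in field theory. Chambolle, Giacomini and Lussardi [14] proved Γ-convergence of sums of finite-range submodular interactions to anisotropic perimeters. Our set functions need not be such sums, and we need convergence on each fixed window. Lemma 3 is a variant of McMullen's representation of valuations of degree $d-1$ [15]. Appendix C uses Cox's grading of a polynomial ring [16], together with the standard theory of free resolutions [17] and their determinants.

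## 3. Barcodes of Finite Windows

In this section, the class of media is defined and the PRF is reduced to dimensions of kernels. The dimension $d\ge2$, the degree $k\ge0$, the field $\mathbb F$ and the largest scale $B<\infty$ are fixed throughout.

### 3.1. Stationary Media

A *stationary medium* is a random simplicial or cubical complex $K$, with vertices in $\mathbb R^d$ and a filtration $(K^t)_{0\le t\le B}$, $K^B=K$, such that:

1. the law of the filtered complex is invariant under all translations;
2. the vertex set of every cell has diameter at most a constant $D>0$;
3. the expected number $\kappa$ of pairs $(c,x)$, where $c$ is a cell of dimension at most $k+1$ and $x\in[0,1)^d$ is a vertex of $c$, is finite.

The complex need not be embedded. The definition covers the Vietoris–Rips and Čech filtrations, up to scale $B$, of any stationary simple point process with finite moments of order $k+2$. One example is a Poisson sample from a uniformly translated periodic surface of locally finite area. It also covers lattice-stationary voxel images and periodic complexes with finitely many orbits of cells, after a uniform translation.

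For a bounded Borel set $U$, let $K_U$ consist of the cells whose vertices all lie in $U$. Define

$$r_U(s,t)=\operatorname{rank}\big(H_k(K_U^s)\to H_k(K_U^t)\big),\qquad 0\le s\le t\le B.$$

Following [1], extend $r_U$ symmetrically to $[0,B]^2$ and rescale the domain to $[0,1]^2$. The *feature vector* $v(U)$ lists its coefficients on a chosen set of orthonormal Haar functions.

### 3.2. PRF and Supermodular Set Functions

Consider the maps induced by the boundary operator,

$$A_1:C_k(K^s)\to C_{k-1}(K^s),\quad A_2:C_{k+1}(K^t)\to C_k(K^t)/C_k(K^s),\quad A_3:C_{k+1}(K^t)\to C_k(K^t).$$

Let $M_i(U)$ be the space of chains in $\ker A_i$ that are supported on $K_U$. The boundary operator maps $M_2(U)$ onto the cycles of $K_U^s$ that bound in $K_U^t$, with kernel $M_3(U)$. Hence

$$r_U(s,t)=\dim M_1(U)-\dim M_2(U)+\dim M_3(U).\tag{1}$$

Call $U$ and $V$ *separated* if $|x-y|>D$ for all $x\in U$, $y\in V$. Each function $F(U)=\mathbb E\dim M_i(U)$ has the following properties:

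- **(A1)** $F(\emptyset)=0$ and $F(U+x)=F(U)$.
- **(A2)** $F(U\cup V)+F(U\cap V)\ge F(U)+F(V)$.
- **(A3)** $0\le F(V)-F(U)\le\kappa|V\setminus U|$ if $U\subset V$.
- **(A4)** $F(U\cup V)=F(U)+F(V)$ if $U$ and $V$ are separated.

Property (A1) is stationarity. Property (A2) holds because $M_i(U)\cap M_i(V)=M_i(U\cap V)$ and $M_i(U)+M_i(V)\subset M_i(U\cup V)$. For (A3), each new cell has a vertex in $V\setminus U$ and raises the dimension by at most one. In (A4), $K_{U\cup V}$ is the disjoint union of $K_U$ and $K_V$.

## 4. Theoretical Guarantee: The Two-Term Law

A *window* is a bounded open set that, near each boundary point, is the region below the graph of a Lipschitz function in suitable orthonormal coordinates. Interiors of convex bodies and bounded $C^1$ domains are windows. The support function of a compact convex set $Q$ is $h_Q(\nu)=\max_{x\in Q}x\cdot\nu$.

### 4.1. Stationary Media

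**Theorem 4.1.** *Let $d\ge2$, and let $F$ be a function on the bounded Borel subsets of $\mathbb R^d$ that satisfies (A1)–(A4). There are a number $\rho\in[0,\kappa]$ and a nonempty compact convex set $Q$, unique up to translation, such that for every window $W$,*

$$F(LW)=\rho|W|L^d-L^{d-1}\int_{\partial W}h_Q(\nu)\,d\mathcal A+o(L^{d-1})\qquad(L\to\infty).$$

*Proof.* See Appendix A. □

Write $\rho_i,Q_i$ for the data that this theorem attaches to $\mathbb E\dim M_i$. They depend on $(s,t)$.

**Theorem 4.2 (Two-Term Law).** *For every stationary medium, every window $W$ and all $0\le s\le t\le B$,*

$$\mathbb E\,r_{LW}(s,t)=L^d|W|\,r_\infty(s,t)+L^{d-1}\int_{\partial W}\sigma(s,t;\nu)\,d\mathcal A+o(L^{d-1}),\tag{2}$$

*where $r_\infty=\rho_1-\rho_2+\rho_3$ and $\sigma=h_{Q_2}-h_{Q_1+Q_3}$. Among functions continuous in $\nu$, $\sigma$ is unique up to a linear function of $\nu$. It can be chosen bounded and jointly measurable. The remainder is also $o(L^{d-1})$ in the $L^2$ norm in $(s,t)$.*

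*Proof.* See Appendix B. □

Let $v_\infty$ and $v_\partial(\nu)$ be the Haar coefficient vectors of $r_\infty$ and $\sigma(\cdot,\cdot;\nu)$.

**Corollary 1.** *For every stationary medium and every window $W$,*

$$\mathbb E\,v(LW)=L^d|W|\,v_\infty+L^{d-1}\int_{\partial W}v_\partial(\nu)\,d\mathcal A+o(L^{d-1})$$

*in the Euclidean norm, uniformly in the number of Haar functions.*

**Corollary 2.** *Take the Čech or Vietoris–Rips filtration of a Poisson process of unit intensity. Let $W$ be the unit cube, fix $(s,t)$, and put $\beta=\int_{\partial W}\sigma\,d\mathcal A$. If $d\ge3$, then $L^{1-d}(r_{LW}-L^dr_\infty)\to\beta$ in probability. If $d=2$, the same quantity converges in distribution to a possibly degenerate normal law with mean $\beta$.*

*Proofs.* See Appendix B. □

### 4.2. Periodic Media

Let $K_0$ be a $\mathbb Z^d$-periodic filtered complex with finitely many orbits of cells. Translation by $z$ acts as the monomial $T^z$ in $R=\mathbb F[T_1^{\pm1},\dots,T_d^{\pm1}]$. Each $A_i$ is then a finite matrix over $R$, whose columns are indexed by orbit representatives $c_1,\dots,c_m$.

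If its kernel over the fraction field has dimension $n$, take the $n\times n$ minors of a basis of that kernel. Multiply them by a common factor so that they lie in $R$ and have greatest common divisor 1. This gives the *primitive Plücker coordinates* $p_J$, indexed by the $n$-element sets $J\subset\{1,\dots,m\}$. For $n=0$, set $p_\emptyset=1$. Write $\operatorname{Newt}(p)$ for the convex hull of the exponents of $p$, and $\operatorname{conv}c$ for the convex hull of the vertices of $c$.

**Theorem 4.3.** *Let $K_0$ be as above.*

*(a) For the medium $K_0+\xi$, with $\xi$ uniform in $[0,1)^d$, the number $\rho_i$ is the dimension of $\ker A_i$ over the fraction field of $R$. Up to translation,*

$$Q_i=\operatorname{conv}\bigcup_{J:\,p_J\ne0}\Big(\operatorname{Newt}(p_J)+\sum_{j\in J}\operatorname{conv}c_j\Big).\tag{3}$$

*(b) There is $n_0$, independent of $x\in\mathbb R^d$ and of $(s,t)$, with the following property. For integers $n_1,\dots,n_d\ge n_0$, the PRF of $K_0$ on $x+\prod_i[0,n_i]$ is a polynomial of degree at most one in each $n_i$. The coefficient of $n_1\cdots n_d$ is $r_\infty(s,t)$, whatever the offset $x$.*

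*Proof.* See Appendix C. □

## 5. Examples

In the following examples, all cells are present at scale zero.

**A cubic scaffold:** Take the nearest-neighbor graph on $\mathbb Z^3$, uniformly translated. Its boundary matrix is $(T_1-1,\ T_2-1,\ T_3-1)$. The kernel has dimension 2, and (3) gives the unit cube. For $k=1$ and every window,

$$\mathbb E\,r_{LW}=2|W|L^3-\tfrac12L^2\int_{\partial W}\|\nu\|_1\,d\mathcal A+o(L^2).$$

For $k=0$ both terms vanish. If only the edges parallel to the first axis are kept, the volume term for $k=0$ is still zero, but $\sigma=|\nu_1|/2$. Thus the boundary term can distinguish media with the same $r_\infty$.

**A boundary term that is not even:** Place a copy of the boundary of a small triangle $\Delta$ at each point of $\mathbb Z^2$. For $k=1$, formula (3) gives $\sigma=-h_\Delta$. No linear correction makes this function even, so boxes and balls do not determine $\sigma$ in general.

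**Sharpness of the remainder:** Take the cycle of unit edges that bounds $[0,n]\times[0,1]\times\{0\}^{d-2}$. Repeat it with periods $(n+1,2,1,\dots,1)$, and translate uniformly over a period box. Let the integer $n\ge1$ be random. This is a stationary medium with $D=1$ and $\kappa=3$. For $k=1$ and $L\ge2$,

$$\mathbb E\,r_{[0,L]^d}=\mathbb E\,\frac{(L-n)_+(L-1)L^{d-2}}{2(n+1)}=L^d\,\mathbb E\frac1{2(n+1)}-\frac{L^{d-1}}2+L^{d-2}\,\mathbb E\frac{n+(n-L)_+(L-1)}{2(n+1)}.$$

The last term is the remainder in (2). It is at least $L^{d-1}\,\mathbb P(n\ge2L)/16$, and this probability can tend to zero arbitrarily slowly. No better remainder holds for all stationary media.

## 6. Application: Feature Vectors of Porous Structures

In this section, the results are used to remove the effect of the window from the feature vector.

**Stationary structures:** Let $C$ be a cube of side $L$ and fixed orientation. The vector $v(C)/L^d$ has a bias of order $1/L$ unless the boundary integral in Corollary 1 vanishes. Divide $C$ into $2^d$ equal subcubes $C_j$. This preserves the volume and doubles the boundary in each direction. Therefore

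$$\widehat v=L^{-d}\Big(2v(C)-\sum_jv(C_j)\Big)\qquad\text{satisfies}\qquad\mathbb E\,\widehat v=v_\infty+o(1/L).$$

The correction uses a single sample and needs no knowledge of $\sigma$. Likewise, the expectation of $L^{1-d}\big(\sum_jv(C_j)-v(C)\big)$ converges to the boundary integral over the unit cube, which gives a second descriptor.

**Periodic structures:** By Theorem 4.3(b), for every offset $x$ and every integer $n\ge n_0$,

$$v_\infty=\sum_{\epsilon\in\{0,1\}^d}(-1)^{d-\sum_i\epsilon_i}\;v\Big(x+\prod_i[0,n+\epsilon_i]\Big).$$

In three dimensions, eight sufficiently large boxes of a periodic voxel image thus give a vector with no boundary error and no dependence on position. At a fixed offset, the vectors of all large boxes with integer sides lie in a subspace of dimension at most eight, however many Haar functions are used.

## 7. Discussion and Conclusion

For stationary media with bounded cells of finite intensity, the expected PRF depends on a large Lipschitz window, up to $o(L^{d-1})$, only through its volume and its boundary area in each normal direction. The proof uses supermodularity of kernel dimensions in place of decay of correlations.

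The general law is asymptotic and concerns expectations. It does not cover the fixed sample size or the warped test models of [1], and no classification experiment is reported here. It remains to find rates under mixing assumptions and the optimal size of $n_0$.

## Appendix A: Proof of Theorem 4.1

We first find the volume term and the cost of a flat cut. We then prove the theorem for polytopes, and finally for all windows. A *polytope* always means a bounded convex polytope with nonempty interior.

By (A3), $|F(U)-F(V)|\le\kappa|U\triangle V|$, so null sets can be ignored. By (A2), the gain $F(V\cup U)-F(V)$ increases with $V$, among sets $V$ disjoint from $U$. For disjoint sets put

$$I(U,V)=F(U\cup V)-F(U)-F(V).$$

Then $I$ is nonnegative and increasing in each argument. Removing from $U$ the points near $V$ and using (A3) and (A4) gives

$$I(U,V)\le\kappa\,|\{x\in U:\operatorname{dist}(x,V)\le D\}|.\tag{4}$$

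If $U_1,\dots,U_n$ are pairwise separated and disjoint from $V$, then adding them to $V$ one at a time and using (A2) and (A4) gives

$$I\Big(\bigcup_iU_i,V\Big)\ge\sum_iI(U_i,V).\tag{5}$$

Write $\partial_rU=\{x\in U:\operatorname{dist}(x,U^c)\le r\}$.

### A.1. The Volume Term

**Lemma 1.** *There is $\rho\in[0,\kappa]$ such that $\delta(U)=\rho|U|-F(U)$ satisfies*

$$0\le\delta(U)\le\kappa|\partial_DU|,\qquad\delta(U\cap P)\le\delta(U)\tag{6}$$

*for every bounded Borel set $U$ and every polytope $P$.*

*Proof.* Fix orthonormal coordinates and the grid of cubes of side $\varepsilon$, ordered lexicographically. A *grid set* is a finite union of these cubes. For a grid cube $q$, let $\rho\varepsilon^d$ be the supremum of $F(V\cup q)-F(V)$ over grid sets $V$ made of predecessors of $q$. It does not depend on $q$. By (A2), the supremum is approached as soon as $V$ contains all predecessors within a large distance.

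Add the cubes of a set in order. This shows that $F(U)\le\rho|U|$ for grid sets $U$, and that $F(C)/|C|\to\rho$ for large cubic grid sets $C$. A large cube of any other grid differs from a grid set by a vanishing fraction of its volume. Hence the constant of that grid is at most $\rho$. By symmetry, all grids give the same $\rho$.

Adding cubes in order gives two more inequalities for a grid set $U$ and $H=\{x_1<0\}$:

$$F(U)-F(U\cap H)\le\rho|U\setminus H|,\qquad\sup_{C\supset U}\big[F(C)-F(C\setminus U)\big]\ge\rho|U|.$$

For the first, the cubes in $H$ precede the others. For the second, add the cubes of $U$ to $C\setminus U$ with $C$ very large, so that each finds all its nearby predecessors present.

All three inequalities extend to bounded Borel sets by approximation in measure, since $\varepsilon$ is arbitrary. They give $\delta\ge0$, then $\delta(U\cap H)\le\delta(U)$ for every half-space $H$, and finally $\delta(U)\le\sup_CI(U,C\setminus U)$. Iterating over half-spaces and applying (4) proves (6). □

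The function $\delta$ is submodular, and $\delta(U\cup V)=\delta(U)+\delta(V)-I(U,V)$ for disjoint sets. Put

$$\psi_L(U)=L^{1-d}\delta(LU).$$

On polytopes, $\psi_L$ is increasing and $0\le\psi_L(P)\le\kappa D\,\mathcal A(\partial P)$.

### A.2. The Cost of a Flat Cut

Let $\Pi$ be a hyperplane with unit normal $\nu$ and open half-spaces $H^\pm$. Write $O^\pm=O\cap H^\pm$.

**Lemma 2.** *There is $\gamma(\nu)=\gamma(-\nu)\in[0,\kappa D]$ with the following properties.*

*(a) For every bounded open set $O$, $\ \liminf_LL^{1-d}I(LO^+,LO^-)\ge\gamma(\nu)\mathcal A(O\cap\Pi)$.*

*(b) For every bounded Borel set $U\subset H^+$, $\ \limsup_LL^{1-d}\sup_VI(LU,LV)\le\gamma(\nu)\mathcal A(\overline U\cap\Pi)$, where $V$ ranges over all bounded Borel subsets of $H^-$.*

*Proof.* Take $H^+=\{x_d>0\}$. Let $\gamma$ be the supremum of $I(U,V)/(\ell+D)^{d-1}$ over $\ell>0$ and bounded Borel sets $U\subset(0,\ell)^{d-1}\times(0,\infty)$ and $V\subset H^-$. By (4), $\gamma\le\kappa D$.

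(a) Fix such a triple, and translate the pair $(U,V)$ by the lattice $(\ell+D)\mathbb Z^{d-1}\times\{0\}$. The translates of $U$ are pairwise separated. At least $(\mathcal A(O\cap\Pi)-o(1))L^{d-1}/(\ell+D)^{d-1}$ translated pairs lie in $LO$. Apply (5) and monotonicity of $I$, and take the supremum over triples.

(b) After a translation along $\Pi$, assume $\overline U\subset(0,\ell)^{d-1}\times\mathbb R$. Let $O$ be the set of points of $(0,\ell)^{d-1}\times(-1,1)$ at distance more than $\eta$ from $U$. For $L>D/\eta$, inequality (5) gives, for every $V$,

$$I(LU,LV)+I(LO^+,LO^-)\le I\big(L(U\cup O^+),L(V\cup O^-)\big)\le\gamma(L\ell+D)^{d-1}.$$

Apply (a) and let $\eta\to0$. Then $\mathcal A(O\cap\Pi)\to\ell^{d-1}-\mathcal A(\overline U\cap\Pi)$, which proves (b).

Parts (a) and (b), applied to the two halves of a ball, show that $\gamma$ depends only on $\pm\nu$. □

In particular, if $O$ is bounded and open and $\mathcal A(\partial O\cap\Pi)=0$, then

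$$\psi_L(O^+)+\psi_L(O^-)-\psi_L(O)\longrightarrow\gamma(\nu)\,\mathcal A(O\cap\Pi).\tag{7}$$

### A.3. Polytopes

**Lemma 3.** *Let $d\ge1$, and let $\phi$ be a translation-invariant function on polytopes in $\mathbb R^d$. Suppose that $\phi(P)=\phi(P^+)+\phi(P^-)$ whenever a hyperplane cuts $P$ in two, and that $|\phi(P)|\le C(\operatorname{diam}P)^{d-1}$. Then $\phi(P)=\int_{\partial P}\tau(\nu)\,d\mathcal A$ for an odd function $\tau$.*

*Proof.* For $d=1$, the function $a\mapsto\phi([0,a])$ is additive and bounded, hence zero.

Let $d\ge2$. For a polytope $\Sigma\subset\mathbb R^{d-1}$, the function $a\mapsto\phi(\Sigma\times[0,a])$ is additive and locally bounded, so it equals $a\phi'(\Sigma)$. Taking $a=\operatorname{diam}\Sigma$ shows that $\phi'$ satisfies the hypotheses in dimension $d-1$. Induction defines $\tau$ on horizontal unit vectors.

Let $\ell$ be an affine function with gradient $p$ that is positive on $\Sigma$, and let $\Gamma=\{(y,z):y\in\Sigma,\ 0\le z\le\ell(y)\}$. Define $\chi_p(\Sigma)$ as $\phi(\Gamma)$ minus the integral of $\tau$ over the vertical facets of $\Gamma$. Adding $a>0$ to $\ell$ adds $a\phi'(\Sigma)$ to both terms. So $\chi_p(\Sigma)$ depends only on $p$ and $\Sigma$. It is translation invariant and additive under cuts.

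Cut $\Sigma$ by a grid of side $1/n$. Each full cube contributes $n^{1-d}\chi_p([0,1]^{d-1})$. There are $O(n^{d-2})$ other pieces. Each contributes $O(n^{1-d})$, because its facet normals lie in a fixed finite set and $\ell$ may be chosen of size $O(1/n)$ on it. Hence $\chi_p(\Sigma)=\chi_p([0,1]^{d-1})|\Sigma|$.

At the upward unit normal of the graph of $\ell$, set $\tau=\chi_p([0,1]^{d-1})/\sqrt{1+|p|^2}$. Extend $\tau$ as an odd function. By subtracting two sets of the form $\Gamma$, the formula follows for every polytope $\{y\in\Sigma,\ \ell_1(y)\le z\le\ell_2(y)\}$. Vertical hyperplanes cut any polytope into pieces of this form, and both sides of the formula are additive under cuts. □

**Lemma 4.** *Let $d\ge2$. There is a support function $h$, unique up to a linear function, such that $\psi_L(P)\to\int_{\partial P}h(\nu)\,d\mathcal A$ for every polytope $P$. It satisfies $h(\nu)+h(-\nu)=\gamma(\nu)$.*

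*Proof.* **Step 1: limits along an ultrafilter.** Fix an ultrafilter on $(0,\infty)$ that contains every half-line $(a,\infty)$. Let $\psi(P)$ be the limit of $\psi_L(P)$ along it. By (7), Lemma 3 applies to $\psi(P)-\frac12\int_{\partial P}\gamma\,d\mathcal A$. Thus

$$\psi(P)=\int_{\partial P}h(\nu)\,d\mathcal A,\qquad h(\nu)+h(-\nu)=\gamma(\nu)\ge0.$$

Extend $h$ to $\mathbb R^d$ by positive homogeneity.

Let $p,q$ be linearly independent. In their plane, take a large parallelogram with a corner whose outer normals point along $p$ and $q$. Cut off the triangle whose sides along these two edges have lengths $|p|$ and $|q|$. The new edge has length $|p+q|$ and outer normal along $p+q$. Take products with a cube of side $a$ in the orthogonal complement. Monotonicity of $\psi$ gives

$$0\le a^{d-2}\big(h(p)+h(q)-h(p+q)\big)+O(a^{d-3}).$$

Letting $a\to\infty$ gives $h(p+q)\le h(p)+h(q)$. For dependent vectors this follows from $\gamma\ge0$. So $h$ is a support function, and in particular it is continuous.

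Let $\psi',h'$ come from a second ultrafilter. The difference $g=h-h'$ is continuous and odd. We claim that

$$g(n_0)+g(n_1)+g(n_2)=0\quad\text{whenever }n_0+n_1+n_2=0.\tag{8}$$

Given the claim, $g$ is linear, so $\psi=\psi'$ and $\psi_L(P)$ converges.

**Step 2: proof of (8) for $d=2$.** Let $\Delta$ be a triangle with vertices $0,x_1,x_2$. Let $n_0,n_1,n_2$ be the outer normals of $[x_1,x_2]$, $[0,x_1]$ and $[0,x_2]$, scaled by the lengths of these sides. Assume that $h$ is differentiable at $n_0$. We show that

$$\liminf_{a\to\infty}\psi_a(\Delta)\ge\psi(\Delta).\tag{9}$$

Fix $0<\varepsilon<1/3$. For $i=1,2$, let $U_i=x_i+\frac13(\Delta-x_i)$. Let $E_i\subset U_i$ be the closed triangle with vertices

$$x_i,\qquad(1-\varepsilon)x_i,\qquad x_i+\tfrac14(x_{3-i}-x_i),$$

and put $U_i'=U_i\setminus E_i$. For $a\ge L$, the triangle $a\Delta$ contains disjoint translates of $LU_1$ and $LU_2$ at its corners $ax_1$ and $ax_2$. Remove the corresponding translates of $LE_1$ and $LE_2$ in turn. What remains is a convex polygon containing $(a-\varepsilon L)\Delta$, up to a null set.

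At the $i$th removal, translate the picture so that the corner piece is $LU_i$, and let $V$ be the rest of the current polygon. The value of $\delta$ drops by

$$\delta(LU_i)-\delta(LU_i')-I(LU_i,V)+I(LU_i',V).$$

Let $J_i$ be the side of $U_i$ opposite $x_i$, with unit normal $\nu_i$. The set $V$ lies beyond the line through $LJ_i$. Lemma 2(b) gives $I(LU_i,V)\le L\gamma(\nu_i)\mathcal A(J_i)+o(L)$.

Apply Lemma 2(a) to the interior of $x_i+\frac12(\Delta-x_i)$ with $E_i$ removed. After dilation by $L$, its two parts are $LU_i'$ and a subset of $V$, up to null sets. Hence $I(LU_i',V)\ge L\gamma(\nu_i)\mathcal A(J_i)-o(L)$. Both error terms are uniform in $a\ge L$. Together with (6), this gives

$$\delta(a\Delta)-\delta((a-\varepsilon L)\Delta)\ge L\Big(\sum_{i=1}^2\big[\psi_L(U_i)-\psi_L(U_i')\big]-o(1)\Big)\qquad(a\ge L).$$

Iterate this inequality with $L$ fixed and let $a\to\infty$. Then let $L\to\infty$ along the first ultrafilter. We obtain

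$$\liminf_{a\to\infty}\psi_a(\Delta)\ge\frac1\varepsilon\sum_{i=1}^2\Big[h(\varepsilon n_i)+h(\tfrac14n_0)-h(\tfrac14n_0+\varepsilon n_i)\Big].$$

As $\varepsilon\to0$, the right side tends to

$$h(n_1)+h(n_2)-\nabla h(n_0)\cdot(n_1+n_2)=h(n_1)+h(n_2)+h(n_0)=\psi(\Delta).$$

This proves (9), so $\psi'(\Delta)\ge\psi(\Delta)$. If $h'$ is also differentiable at $n_0$, equality follows by symmetry. Convex functions are differentiable almost everywhere, so (8) holds for a dense set of triples. By continuity it holds for all triples.

**Step 3: proof of (8) for $d\ge3$.** We use induction on $d$. In any orthonormal coordinates, the limit

$$F^\flat(\Sigma)=\lim_{a\to\infty}F(\Sigma\times[0,a))/a$$

exists by superadditivity, and it satisfies (A1)–(A4) in $\mathbb R^{d-1}$. By (6), $\delta^\flat(\Sigma)=\rho|\Sigma|-F^\flat(\Sigma)$ lies between $0$ and $\kappa|\partial_D\Sigma|$. So $F^\flat$ has the same constant $\rho$.

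Let $\Sigma$ be a polytope and $P=\Sigma\times[0,1)$. Stack $n$ copies of $LP$. By Lemma 2, the value of $I$ between a copy and the union of those below it is $\gamma(e_d)|\Sigma|L^{d-1}+o(L^{d-1})$, uniformly over all copies except the lowest. Divide $\delta$ of the stack by $n$ and let $n\to\infty$. This gives

$$\psi_L(P)=L^{2-d}\delta^\flat(L\Sigma)+\gamma(e_d)|\Sigma|+o(1).$$

The right side converges by induction. In particular, $\psi=\psi'$ on the orthogonal product of any triangle with a unit $(d-2)$-cube. Three facets of this product correspond to the sides of the triangle. The others come in opposite pairs of equal area, on which the odd function $g$ cancels. This proves (8).

**Step 4: uniqueness.** Suppose a continuous homogeneous function $g$ integrates to zero over the boundary of every polytope. Thin boxes show that $g$ is odd. Products of triangles and cubes then give (8), so $g$ is linear. □

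Let $Q$ be the compact convex set with $h_Q=h$.

### A.4. Lipschitz Windows

Fix a window $W$ and finitely many graph charts that cover $\partial W$. Constants $C$ below depend only on $F$, $h$ and these data.

Let $\mu$ be the restriction of $\mathcal A$ to $\partial W$, and let $N_r$ denote a closed $r$-neighborhood. A small ball of radius $r$ centered on $\partial W$ has $\mu$-measure comparable to $r^{d-1}$. Taking a maximal $r$-separated subset of a compact set $Z\subset\partial W$ therefore gives, for small $r$,

$$|N_r(Z)|\le Cr\,\mu(N_r(Z)).\tag{10}$$

Call a hyperplane *good* if its $\mu$-measure is zero. In each direction, all but countably many hyperplanes are good. For an open polytope $P$ bounded by good hyperplanes, put

$$\Psi(P)=\int_{P\cap\partial W}h(\nu_W)\,d\mathcal A+\int_{W\cap\partial P}h(\nu_P)\,d\mathcal A,\qquad\lambda_L(P)=\psi_L(W\cap P)-\Psi(P).$$

We must show that $\lambda_L(P)\to0$ when $P\supset\overline W$. We have the following three facts.

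- **(i)** If a good hyperplane cuts $P$, then $\lambda_L(P)=\lambda_L(P^+)+\lambda_L(P^-)+o(1)$. This follows from (7) and $h(\nu)+h(-\nu)=\gamma(\nu)$.
- **(ii)** If $P\cap\partial W=\emptyset$, then $\lambda_L(P)\to0$, by Lemma 4.
- **(iii)** In all cases, $\limsup_L|\lambda_L(P)|\le C(\mathcal A(\partial P)+\mu(\overline P))$, by (6) and (10).

**Nearly flat pieces.** Fix $0<\eta<1/2$. At $\mu$-almost every point we can center a chart so that locally $W=\{(y,z):z<u(y)\}$, the function $u$ is differentiable at $0$, and $0$ is a Lebesgue point of $\nabla u$. Put

$$p=\nabla u(0),\qquad w(y)=u(y)-p\cdot y,\qquad\Sigma=(-a,a)^{d-1}.$$

For all small $a$,

$$\sup_\Sigma|w|\le\eta a,\qquad\int_\Sigma|\nabla w|\le\eta a^{d-1}.\tag{11}$$

For $E\subset\Sigma$, define the tube

$$\Gamma(E;\alpha,\alpha')=\{(y,z):y\in E,\ \alpha<z-p\cdot y<\alpha'\}.$$

Choose $a$ so that $P=\Gamma(\Sigma;-a,a)$ lies in the chart and is bounded by good hyperplanes. We claim that

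$$\limsup_L|\lambda_L(P)|\le C\eta a^{d-1}\le C\eta\,\mu(P).\tag{12}$$

Let $P_0=\Gamma(\Sigma;-a,-\eta a)$. Since $h$ is Lipschitz, (11) shows that $\Psi(P)$ is within $C\eta a^{d-1}$ of $\int_{\partial P_0}h\,d\mathcal A=\lim_L\psi_L(P_0)$. Also $\psi_L(W\cap P)\ge\psi_L(P_0)$ by (6). It remains to bound $\psi_L(W\cap P)$ from above.

Let $b=a/(2n)$ for an integer $n$, and put $\Sigma_j=\{y\in\Sigma:w(y)+\eta a>jb\}$. Add to $P_0$, in order, the layers

$$Y_j=\Gamma\big(\Sigma_j;\,-\eta a+(j-1)b,\,-\eta a+jb\big),\qquad1\le j\le2\eta a/b.$$

As $n\to\infty$, the resulting set converges in measure to $W\cap P$.

When $Y_j$ is added, the tube over $\Sigma_j$ of height $a/2$ directly below it is already present. Put $f_j(m)=\psi_L(\Gamma(\Sigma_j;0,mb))$. By submodularity and translation invariance, adding $Y_j$ increases $\psi_L$ by at most $f_j(m+1)-f_j(m)$, for each $m=0,\dots,n-1$. Average over $m$ and apply (6) with $r=D/L$. The increase is then at most

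$$\frac{f_j(n)}n\le\frac{Cb}a\big(aL\,|\partial_r\Sigma_j|+a^{d-1}\big).$$

Let $\omega_r(y)=\max_{|y'-y|\le r}|w(y')-w(y)|$. A point of $\Sigma\setminus\partial_r\Sigma$ lies in $\partial_r\Sigma_j$ for at most $1+\omega_r(y)/b$ indices $j$. Hence

$$b\sum_j|\partial_r\Sigma_j|\le2\eta a\,|\partial_r\Sigma|+\int_\Sigma(b+\omega_r).$$

Sum the increases and let $n\to\infty$ with $L$ fixed. We get

$$\psi_L(W\cap P)-\psi_L(P_0)\le C\Big(\eta a^{d-1}+L\int_\Sigma\omega_{D/L}\Big).$$

By Rademacher's theorem and dominated convergence, $L\int_\Sigma\omega_{D/L}\to D\int_\Sigma|\nabla w|$. With (11), this proves (12).

**Assembling the pieces.** We use Vitali's theorem in the following form [18, Theorem 1.10]. Suppose that each point of a set lies in members of arbitrarily small positive diameter from a family of closed sets. Then some disjoint countable subfamily either covers the set up to an $\mathcal A$-null set or has $\sum\operatorname{diam}^{d-1}=\infty$.

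Apply it to the closures of the polytopes $P$ above. They satisfy $(\operatorname{diam}P)^{d-1}\le C\mu(P)$, which excludes the second alternative. Their boundaries are $\mu$-null. So there are finitely many disjoint such polytopes $P_1,\dots,P_N$ for which the compact set $Z=\partial W\setminus\bigcup_iP_i$ has $\mu(Z)\le\eta$.

Take a large cube $P_*$ containing $\overline W$ and all the $P_i$. Cut it by the facet hyperplanes of the $P_i$, and by a grid of good hyperplanes with spacing $\varepsilon$. By (i) and (ii), $\lambda_L(P_*)$ equals $\sum_i\lambda_L(P_i)+o(1)$ plus the contributions of the pieces that meet $Z$.

By (10), at most $C(\eta+o(1))\varepsilon^{1-d}$ grid cubes meet $Z$ as $\varepsilon\to0$. Only $o(\varepsilon^{1-d})$ of them also meet a facet hyperplane of some $P_i$, again by (10), because those hyperplanes are good. Each such cube is cut into a number of pieces that is bounded independently of $\varepsilon$. By (iii), every piece contributes at most $C\varepsilon^{d-1}$ in the limit $L\to\infty$.

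With (12), letting $\varepsilon\to0$ gives $\limsup_L|\lambda_L(P_*)|\le C\eta$. Since $\eta$ is arbitrary, $\psi_L(W)\to\int_{\partial W}h_Q\,d\mathcal A$. □

## Appendix B: Proofs of Theorem 4.2 and the Corollaries

*Proof of Theorem 4.2.* Equation (2) follows from (1) and Theorem 4.1. Uniqueness is Step 4 of Lemma 4.

Translate each $Q_i$ so that its support function satisfies $h(e_j)=h(-e_j)=\gamma(e_j)/2$ for all $j$. Then $Q_i\subset[-\kappa D/2,\kappa D/2]^d$, so $\sigma$ is bounded.

The numbers $\rho$, $\gamma(\nu)$ and $\lim_L\psi_L(P)$ are limits of sequences of measurable functions of $(s,t)$. For independent $p,q$, the product of a triangle and a cube expresses $h(p)+h(q)-h(p+q)$ as a fixed linear combination of such numbers. Building $\nu$ one coordinate at a time shows that $h(\nu)$ is measurable in $(s,t)$. It is continuous in $\nu$, hence jointly measurable.

By (6) and (10), the remainder in (2) divided by $L^{d-1}$ is bounded uniformly in $(s,t)$ and in large $L$. Dominated convergence gives the $L^2$ statement. □

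*Proof of Corollary 1.* Apply Fubini's theorem and Bessel's inequality to the $L^2$ statement. □

*Proof of Corollary 2.* For these filtrations and windows, $L^{-d/2}(r_{LW}-\mathbb E\,r_{LW})$ converges in distribution to a centered normal law [5, Theorem 1.12]. Combine this with (2), noting that $d/2<d-1$ for $d\ge3$ and $d/2=d-1$ for $d=2$. □

## Appendix C: Proof of Theorem 4.3

Fix one of the three matrices and call it $A$. Write $Ac_j=\sum_{l,z}A_{ljz}(c_l'+z)$, where the $c_l'$ represent the row orbits. Let $M(U)$ be its kernel on $(K_0)_U$.

### C.1. An Exact Counting Formula

Let $\nu_1,\dots,\nu_N\in\mathbb Z^d$ positively span $\mathbb R^d$. Put

$$\iota z=(\nu_i\cdot z)_i,\qquad P(b)=\{y:\nu_i\cdot y\le b_i\text{ for all }i\}.$$

Fix an offset $x$. Define $a_j\in\mathbb Z^N$ by $a_{ji}=\lceil\max_{y\in\operatorname{conv}c_j}\nu_i\cdot(y-x)\rceil$, and define $a_l'$ from $c_l'$ in the same way. For $b\in\mathbb Z^N$, the cell $c_j+z$ lies in $x+P(b)$ exactly when $b-a_j-\iota z\ge0$.

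Grade $S=\mathbb F[X_1,\dots,X_N]$ by the group $\mathbb Z^N/\iota\mathbb Z^d$. Let $E$ be the free $S$-module with generators $\mathbf e_j$ of degree $a_j$, and define $E'$ likewise for the rows. The part of $E$ of degree $b$ has the basis $X^{b-a_j-\iota z}\mathbf e_j$, indexed by the cells $c_j+z$ in $x+P(b)$. Define

$$\widetilde A\mathbf e_j=\sum_{l,z}A_{ljz}\,X^{a_j-a_l'-\iota z}\,\mathbf e_l'.$$

The exponents are nonnegative, because the vertices of a face are vertices of the cell. Thus $\widetilde A:E\to E'$ is a graded map, and in degree $b$ it is the restriction of $A$ to $x+P(b)$.

By the multigraded Hilbert syzygy theorem [17, Chapter 8], $\widetilde M=\ker\widetilde A$ has a finite graded resolution by free modules of finite rank. List the degrees of all their generators as $g_l\in\mathbb Z^N$, with signs $\epsilon_l=\pm1$ given by the parity of the position in the resolution. Taking dimensions gives

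$$\dim M(x+P(b))=\sum_l\epsilon_l\,\#\big(\mathbb Z^d\cap P(b-g_l)\big)\qquad(b\in\mathbb Z^N).\tag{13}$$

After the variables are inverted and the bases are rescaled by monomials, $\widetilde A$ is obtained from $A$ by the injective substitution $T^z\mapsto X^{-\iota z}$. So $\sum_l\epsilon_l=\operatorname{rank}\widetilde M$ equals the dimension $n$ of $\ker A$ over the fraction field of $R$.

### C.2. Proof of Part (a)

Assume first that the vertices of $K_0$ have rational coordinates. Let $P=P(b)$ be a rational polytope whose facet normals are exactly the $\nu_i$. Scale the $\nu_i$ so that they take integer values on all vertices of $K_0$, and take $x=0$. Then $a_{ji}=h_{\operatorname{conv}c_j}(\nu_i)$.

Both sides of (13) are now unchanged when a real vector $b$ is rounded down, so (13) holds for real $b$. Replace $b$ by $Lb-\iota\xi$ and average over $\xi$. This gives

$$F(LP)=\sum_l\epsilon_l\,|P(Lb-g_l)|=n|P|L^d-L^{d-1}\,\theta\cdot\sum_l\epsilon_lg_l+o(L^{d-1}).\tag{14}$$

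Here $\theta$ is the gradient of the volume of $P(b)$, so $\theta_i$ is the area of the $i$th facet divided by $|\nu_i|$. In particular, $\rho=n$. The numbers $\theta_i$ are positive and rational, and $\theta\cdot\iota z=0$. We may therefore regard all the modules as graded by $\deg X_i=\theta_i$.

For a finitely generated torsion-free graded module $G$ of rank $r$, put $\det G=(\bigwedge^rG)^{**}$. It is graded free of rank one, because $S$ is factorial. The determinant is multiplicative on short exact sequences of such modules. Indeed, the canonical isomorphism over the fraction field preserves degrees, and it is an isomorphism at every height-one prime, where all the modules are free. Applied along the resolution, this shows that the generator of $\det\widetilde M$ has degree $\theta\cdot\sum_l\epsilon_lg_l$.

On the other hand, $E/\widetilde M$ is torsion-free, so $\widetilde M$ is a direct summand of $E$ at every height-one prime. Hence $\det\widetilde M\subset\bigwedge^nE$ is generated by a Plücker vector of $\widetilde M$ whose entries have no common factor.

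Let $Q'$ be the polytope on the right side of (3), and put $q_i=h_{Q'}(\nu_i)$. Write $p_J=\sum_zp_{Jz}T^z$ and $a_J=\sum_{j\in J}a_j$. The required Plücker vector is

$$\sum_J\sum_zp_{Jz}\,X^{q-a_J-\iota z}\bigwedge_{j\in J}\mathbf e_j.$$

To see this, note that by the definition of $q$ all exponents are nonnegative and no variable divides all the entries. There is no other common factor. The ring $\mathbb F[X_1^{\pm1},\dots,X_N^{\pm1}]$ is free over $R$, so a height-one prime containing all the entries would contract to a prime of height at most one containing all the $p_J$. This contradicts their coprimality.

The displayed vector has degree $\theta\cdot q$. Therefore

$$\theta\cdot\sum_l\epsilon_lg_l=\theta\cdot q=\int_{\partial P}h_{Q'}\,d\mathcal A.$$

Compare (14) with Theorem 4.1. The functions $h_Q$ and $h_{Q'}$ have the same integral over the boundary of every rational polytope, and by continuity over that of every polytope. By Step 4 of Lemma 4, $Q$ is a translate of $Q'$.

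For general vertices, move each vertex orbit by at most $\varepsilon$ to a rational position. The matrix $A$ is unchanged, and $Q'$ moves by $O(\varepsilon)$. A cell can enter or leave $LP$ only if it has a vertex within $\varepsilon$ of $\partial(LP)$, so $F(LP)$ changes by $O(\varepsilon L^{d-1})$. Letting $\varepsilon\to0$ proves (a).

### C.3. Proof of Part (b)

Apply (13) with the normals $\pm e_1,\dots,\pm e_d$ and $P(b)=\prod_i[0,n_i]$. Each lattice count has the form $\prod_i(n_i-m_{li})_+$ with integers $m_{li}$. Once every $n_i$ exceeds all these integers, the sum is a polynomial of degree at most one in each variable. The coefficient of $n_1\cdots n_d$ is $\sum_l\epsilon_l=\rho$.

By periodicity we may take $x\in[0,1)^d$. Then only finitely many vectors $a_j,a_l'$ occur, and only finitely many matrices occur as $(s,t)$ varies. A single threshold $n_0$ therefore works for all of them. Equation (1) completes the proof. □
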